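\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\hra}{\hookrightarrow}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\SLN}{\mathsf{SLN}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\Alloc}{\mathsf{Alloc}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bN}{\mathbb{N}}

\title{Encoding Arithmetic or Eliminating the Heap:\\
A Dichotomy for the Minimal Fragment of Separation Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

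\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimal fragment of separation logic, namely
first-order logic with the intuitionistic points-to predicate and without
separating connectives. The values form an arbitrary structure, in which a
predicate singles out an infinite set of addresses. The main result is a
dichotomy. If one formula, helped by finite sets of values, can match
arbitrarily many addresses in pairs, then heaps encode all finite relations
and validity is $\Pi^0_1$-hard. Otherwise the heap can be eliminated: the
existence of a heap satisfying a formula is equivalent to a statement about
finite sets of values and their sizes. Hence validity is decidable exactly
when no such matching formula exists and this heap-free counting problem is
decidable. When every value is an address and the signature is finite, only
structures built from unary predicates and equality give a decidable logic.
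In contrast, the logic with $0$ and successor, which Ito and Tatsuta proved
undecidable when every number is an address, becomes decidable for a suitable
infinite computable set of addresses. It remains undecidable when the
addresses are the squares.
\end{abstract}

\section{Introduction}\label{sec:intro}

Separation logic describes the memory of a program by assertions about a finite
heap \cite{Rey02}. Programs compute with the addresses and data that they
store, so an assertion language for verification needs operations on them. A
basic question is which operations keep validity decidable.

Ito and Tatsuta \cite{IT26} showed that very little is needed to lose
decidability. Their fragment $\SLN$ is first-order logic with the
intuitionistic points-to predicate $\hra$, the constant $0$ and the successor
$s$. It represents all $\Pi^0_1$ formulas of Peano arithmetic, and its validity
problem is $\Pi^0_1$-complete. In their interpretation every number is an
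address, and they note that the conventional semantics depends on the set of
addresses. They ask whether further restrictions or other arithmetic theories
give decidable fragments.

In this paper, we vary the theory and the set of addresses together. A
\emph{memory model} $\cM$ is any structure of values with a predicate for an
infinite set of addresses. We write $\SL(\cM)$ for first-order logic over $\cM$
with $\hra$. We call $\cM$ \emph{linkable} if one heap-free formula, with finite
sets of values as parameters, can match arbitrarily many addresses in pairs. Our
main result (Theorems~\ref{thm:represent}, \ref{thm:elim} and \ref{thm:main})
is the following dichotomy.
\begin{itemize}
\item If $\cM$ is linkable, then one heap can replace any number of finite
relations on values, and validity in $\SL(\cM)$ is $\Pi^0_1$-hard.
\item If $\cM$ is not linkable, then the heap can be eliminated in favour of
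finite sets and equations between their sizes. Validity in $\SL(\cM)$ is Turing
equivalent to a heap-free problem, the \emph{counting problem} of $\cM$.
\end{itemize}
The second statement is the substantial one. It requires no separation between
addresses and data, and no quantifier elimination or decidability for $\cM$.

Its proof has two parts. First we show that, in the absence of links, a formula
can tie each value to at most one address, apart from finitely many exceptional
addresses. Then we regard the heap and these ties as one unary function, and
eliminate quantifiers along it. What remains of the heap is the number of
pointers into each value, up to a threshold, and its short cycles. Both can be
specified by finite sets and their sizes.

We derive three consequences. First, suppose that addresses and data form two
unrelated structures, the first with a finite signature. Then validity is
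decidable exactly when the addresses carry only unary predicates and equality,
and the existential weak monadic theory of the data is decidable. Second, for
memory models definable in weak monadic logic on the binary tree, validity is
decidable exactly when the model is not linkable. Third, there is an infinite
computable set of addresses for which all of $\SLN$ is decidable.

In general our criterion is relative to the counting problem, which we do not
classify further. Its equations between sizes cannot be dropped, as we show by
taking the squares as addresses. Like $\SLN$, our logic has neither separating
conjunction nor separating implication.

Earlier undecidability results concern particular memory models or give
sufficient conditions. Besides \cite{IT26}, they cover cells with two pointer
fields \cite{CYO01}, lists with data \cite{BBL09}, integer addresses with linear
arithmetic \cite{RIS17}, and inductive entailments over a class of theories that
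includes successor and order \cite{EP23}. Some of these hold for much smaller
classes of formulas than ours. Our proof of the hard case uses the idea of
storing relations as tables from \cite{CYO01,IT26}. On the decidable side, one
pointer field over pure equality is decidable, even with separating conjunction
\cite{BDL12}. We know of no earlier necessary and sufficient condition that
covers all memory models.

The closest work in model theory continues the study of monadic expansions by
Baldwin and Shelah \cite{BS85}. Braunfeld and Laskowski \cite{BL22} determine
when superposing two structures on one universe, and adding unary predicates,
can define all graphs. Their purely monadic theories mark the boundary that we
obtain when every value is an address, so that special case is close to their
work. Our Section~\ref{sec:structure} proves analogues, relative to the
addresses, of weak minimality and triviality \cite{Las13}. We also borrow three
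techniques: quantifier elimination along unary functions \cite{DO06,DKT13},
colourings that exclude short cycles \cite{PH05}, and the reduction of a
combination of theories to sets and cardinalities \cite{WPK09}.

The rest of the paper proceeds as follows.
Section~\ref{sec:logic} defines the logic, the counting problem and links.
Section~\ref{sec:into} proves the representation theorem.
Section~\ref{sec:structure} analyses structures without links.
Section~\ref{sec:elim} eliminates the heap and proves the dichotomy.
Section~\ref{sec:classes} applies it to two classes of memory models.
Section~\ref{sec:sln} applies it to $\SLN$.
Section~\ref{sec:conclusion} gives a summary and open problems.

\section{Separation logic over memory models}\label{sec:logic}

In this section, we define the logic $\SL(\cM)$ and the two notions in our
criterion. We use the theorems of Trakhtenbrot, Gaifman and Hanf as in
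\cite{EF95}, and the Feferman--Vaught theorem for disjoint unions \cite{FV59}.
When we apply them, functions and constants are replaced by their graphs.

A \emph{memory model} is a structure $\cM$ in a computable signature that
contains a unary predicate $L$, where $L$ is interpreted by an infinite set. The
elements of the universe $M$ are \emph{values} and those of $L$ are
\emph{addresses}. A \emph{heap} is a finite partial function $h$ from $L$ to $M$.
Thus every address is a value, and a cell can hold any value. Records can be
modelled by values with projections.

The formulas of $\SL(\cM)$ are given by
\[
A ::= \alpha \mid t \hra t \mid \neg A \mid A \wedge A \mid A \vee A \mid
\exists x A \mid \forall x A,
\]
where $\alpha$ is an atomic formula and $t$ is a term of $\cM$. For an assignment
$\sigma$ of values to variables, $\sigma,h \models t_1 \hra t_2$ means
$h(\sigma(t_1))=\sigma(t_2)$. The other clauses are classical, and quantifiers
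range over $M$. A formula is \emph{valid} if it holds for all $\sigma$ and $h$.
We write $\exists h\,A$ for the property of $\sigma$ that $\sigma,h\models A$ for
some heap $h$. So $A$ is valid if and only if no assignment satisfies
$\exists h\,\neg A$.

A \emph{set formula} is a first-order formula in the signature of $\cM$ with
additional unary predicate symbols, called \emph{set variables}. It does not
contain $\hra$. Set variables always range over \emph{finite} sets.

\begin{defi}[Counting problem]
A \emph{counting formula} has the form
\[
\exists X_1\ldots X_m\,Y_1\ldots Y_m\,\bar Z\,
\Bigl(B \wedge \text{``$X_1,\ldots,X_m$ are pairwise disjoint subsets of $L$''}
\wedge \bigwedge_{i=1}^m |X_i|=|Y_i|\Bigr),
\]
where $B$ is a set formula whose set variables are among those displayed. The
\emph{counting problem} of $\cM$ asks whether a given closed counting formula is
true. The \emph{set problem} is the case $m=0$.
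\end{defi}

The set problem makes sense for any structure. It is its existential weak
monadic theory.

\begin{defi}[Link]
A set formula $\lambda(u,v,\bar X)$ has a \emph{link of size $n$} if there are
finite sets $\bar X$ and $2n$ distinct addresses $u_1,v_1,\ldots,u_n,v_n$ such
that $\lambda(u_i,v_j,\bar X)$ holds exactly when $i=j$. A structure with a
predicate $L$ is \emph{linkable} if some set formula has links of every size.
\end{defi}

Individual parameters may be allowed in $\lambda$, since singleton sets can
replace them.

\begin{exa}
Each of the following makes a memory model linkable.
\begin{enumerate}
\item Successor, with $L=\bN$. Take $v=s(u)$.
\item A linear order on $L$. Take ``$v$ is the next element of $X$ after $u$''.
\item All pairs of addresses as values, with projections. Take $(u,v)\in X$.
\item All pairs of an address and a datum as values, with projections and
infinitely many data. Take $\exists d\,((u,d)\in X\wedge(v,d)\in X)$.
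\end{enumerate}
\end{exa}

The next lemma gives a convenient way to exclude links. Distance refers to the
Gaifman graph, in which two values are adjacent if they occur in a common tuple
of a basic relation.

\begin{lem}\label{lem:local}
Suppose that for each $r$ only finitely many pairs of distinct addresses have
distance at most $r$. Then $\cM$ is not linkable.
\end{lem}

\begin{proof}
Fix $\lambda$. The theorems of Gaifman and Feferman--Vaught give numbers $r$ and
$K$ with the following property. For each choice of $\bar X$, the values fall
into at most $K$ local types, and for $u,v$ at distance greater than $r$ the
truth of $\lambda(u,v,\bar X)$ depends only on their types. Only finitely many
addresses are within distance $r$ of another address. A large enough link
therefore has indices $i\ne j$ such that $u_i$ is not one of them and $v_i,v_j$
have the same type. Then $\lambda(u_i,v_i,\bar X)$ implies
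$\lambda(u_i,v_j,\bar X)$, a contradiction.
\end{proof}

\section{Translations into $\SL(\cM)$}\label{sec:into}

In this section, we show that heaps express all counting formulas in every
memory model, and all finite relations in a linkable one.

The next lemma says that a heap can carry any number of finite sets in addition
to its own content.

\begin{lem}\label{lem:mark}
From a formula $A$ of $\SL(\cM)$ with additional set variables $X_1,\ldots,X_m$,
one can compute a formula $A'$ of $\SL(\cM)$ such that
$\exists h\,\exists\bar X A$ is equivalent to $\exists h\,A'$.
\end{lem}

\begin{proof}
Call $l$ a predecessor of $a$ if $l\hra a$. For $1\le j\le m+1$, say that $w$ has
role $j$ if it has exactly $j$ predecessors and none of them has a predecessor.
Let $D_j(x)$ say that $x$ has a predecessor of role $j$. Obtain $A'$ from $A$ by
replacing $X_j(t)$ by $D_j(t)$, and $t\hra t'$ by $D_{m+1}(t)\wedge t\hra t'$.
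In any heap these formulas define finite sets and a heap. So $\exists h\,A'$
implies $\exists h\,\exists\bar X A$.

Conversely, let $h$ and $\bar X$ satisfy $A$, and put $X_{m+1}=\Dom(h)$. For each
$j$ and each $a\in X_j$, add a cell $w$ that points to $a$, and $j$ cells that
point to $w$. Choose the new addresses distinct and outside all $X_j$ and the
range of $h$. Each such $w$ has role $j$, and the other new cells have no role.
An old cell has no role, because it has a new predecessor that itself has
predecessors. Hence $D_j$ defines $X_j$, and the new heap satisfies $A'$.
\end{proof}

\begin{prop}\label{prop:count}
From a counting formula one can compute a formula $A$ of $\SL(\cM)$ such that
the counting formula is equivalent to $\exists h\,A$.
\end{prop}

\begin{proof}
The $X_i$ are disjoint sets of addresses. So the equations $|X_i|=|Y_i|$ hold if
and only if some heap maps each $X_i$ bijectively onto $Y_i$. This is a
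first-order property of the heap, and Lemma~\ref{lem:mark} applies.
\end{proof}

We can now extend the representation theorem of \cite{IT26} to every linkable
memory model.

\begin{thm}[Representation]\label{thm:represent}
Let $\cM$ be linkable. From a first-order formula $B$ over $\cM$ with new
relation symbols $\bar R$, one can compute a formula $A$ of $\SL(\cM)$ such that
$\exists h\,A$ is equivalent to ``$B$ holds for some finite relations $\bar R$''.
Consequently, from a $\Pi^0_1$ sentence of arithmetic one can compute a formula
of $\SL(\cM)$ that is valid if and only if the sentence is true.
\end{thm}

\begin{proof}
We may assume that the relations are binary, since $M$ is infinite and a finite
$k$-ary relation can be written as $\exists z\bigwedge_i R^i(z,y_i)$. Let
$\lambda(u,v,\bar X)$ have links of every size. Replace $R_j(x,y)$ in $B$ by
\[
\exists uv\,\bigl(U_j(u)\wedge V(v)\wedge\lambda(u,v,\bar X)\wedge
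u\hra x\wedge v\hra y\bigr).
\]
For any heap and any sets, these formulas define finite relations. Conversely,
given finite relations with $n$ tuples in total, take a link of size $n$ and
assign one of its pairs $(u,v)$ to each tuple $(a,b)$ of each $R_j$. Put $u$ in
$U_j$ and $v$ in $V$, and let $h(u)=a$ and $h(v)=b$. Then the formulas define the
given relations. Lemma~\ref{lem:mark} removes the set variables.

By Trakhtenbrot's theorem, from a $\Pi^0_1$ sentence one can compute a relational
sentence that has a finite model exactly when the given sentence is false.
Relativize it to a nonempty finite set, translate it to $A$, and take $\neg A$.
\end{proof}

If $\cM$ is linkable and its first-order theory is decidable, then validity is
$\Pi^0_1$-complete. Indeed, for each $n$, truth in all heaps with $n$ cells is a
first-order statement about $\cM$.

\section{Structures without links}\label{sec:structure}

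In this section, we fix a structure $\cN$, in any signature with a predicate $L$,
that is not linkable. No heap is involved. \emph{Definable} means definable with
parameters.

A \emph{base map} is a definable partial function from $\cN$ to $L$. A typical
example sends a pointer to the first address of its block. For a formula
$B(y,\bar z)$ and a finite set $C$, write $a\equiv_C b$ if
$B(a,\bar c)\leftrightarrow B(b,\bar c)$ for all tuples $\bar c$ from $C$. This
equivalence relation has finitely many classes, and it is expressed by a set
formula in $C$.

The next lemma says that only boundedly many classes can spread over many
addresses.

\begin{lem}\label{lem:classes}
For each base map $p$ and formula $B(y,\bar z)$ there is $n$ such that, for every
finite $C$, fewer than $n$ classes of $\equiv_C$ have an image under $p$ with at
least $2n$ elements.
\end{lem}

\begin{proof}
Suppose that some $C$ has $n$ such classes. Choose $a_i,b_i$ in the $i$th class,
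one after another, so that the $2n$ addresses $p(a_i),p(b_i)$ are distinct. Let
$X$ be the set of chosen elements. Then
\[
\exists a,b\in X\,\bigl(p(a)=u\wedge p(b)=v\wedge a\equiv_C b\bigr)
\]
has a link of size $n$. The formula does not depend on $n$, so this is impossible
for some $n$.
\end{proof}

It follows that finiteness of sets of addresses is definable.

\begin{lem}\label{lem:finite}
In a definable family $(E_{\bar z})$ of subsets of $L$, the finite members have
bounded size. Hence ``$E_{\bar z}$ is finite'' is a definable condition on
$\bar z$.
\end{lem}

\begin{proof}
Take $n$ from Lemma~\ref{lem:classes} for the identity on $L$ and the formula
$y\in E_{\bar z}$. Let $K$ bound the number of classes of $\equiv_C$ when
$|C|\le n|\bar z|$. If the finite members have unbounded size, we can choose
finite members $E_{\bar c_1},\ldots,E_{\bar c_n}$ so that each set
$E_{\bar c_i}\setminus\bigcup_{j<i}E_{\bar c_j}$ has at least $2nK$ elements. Let
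$C$ consist of the entries of the $\bar c_i$. These $n$ disjoint sets are unions
of classes of $\equiv_C$, so each contains a class with at least $2n$ elements.
This contradicts the choice of $n$.
\end{proof}

We need a simple way to choose objects that do not interfere with one another.

\begin{lem}\label{lem:select}
Let $P_1,\ldots,P_r$ be infinite sets of candidates, not necessarily different.
Suppose that each candidate has a set of \emph{names}, contained in a
\emph{shadow} of at most $b$ elements, and that distinct candidates in the same
$P_i$ have disjoint sets of names. Then one candidate can be chosen from each
$P_i$ so that, for $i\ne j$, no name of the $i$th choice is in the shadow of the
$j$th.
\end{lem}

\begin{proof}
Keep $m>r^2b$ candidates in each $P_i$, and choose among them uniformly and
independently. For each pair $i\ne j$ the probability of failure is at most
$b/m$. The sum of these probabilities is less than $1$.
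\end{proof}

The next lemma is the key step. If a tuple determines finitely many addresses,
then each entry accounts for at most one of them, and the others come from a
fixed finite set. Undefined terms are omitted from lists such as
$\{q_1(z_1),\ldots,q_k(z_k)\}$.

\begin{lem}\label{lem:trivial}
Let $(E_{z_1\ldots z_k})$ be a definable family of finite subsets of $L$. There
are a finite set $F\subseteq L$ and base maps $q_1,\ldots,q_k$ such that
\[
E_{z_1\ldots z_k}\subseteq F\cup\{q_1(z_1),\ldots,q_k(z_k)\}
\quad\text{for all } z_1,\ldots,z_k .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:finite} the members have bounded size. We use induction on $k$.
The case $k=0$ is trivial.

\emph{Case 1: $k=1$.} It suffices to find a finite $F$ with
$|E_z\setminus F|\le1$ for all $z$. If there is none, we can successively choose
infinitely many triples $(z,u,v)$ with $u,v\in E_z$, in which all the addresses
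$u,v$ are distinct. Give such a triple the names $u,v$ and the shadow $E_z$.
Choose $n$ triples by Lemma~\ref{lem:select}, and let $X$ be the set of their
first entries. Then $\exists z\in X\,(u\in E_z\wedge v\in E_z)$ has a link of
size $n$. Since $n$ is arbitrary, this is a contradiction.

\emph{Case 2: $k>1$.} Write the family as $E_{z\bar w}$. Call a sequence
$\bar w_1,\ldots,\bar w_n$ \emph{growing} if for every $i$ the set
\[
\Bigl\{\,l \Bigm| \exists z\ \ l\in E_{z\bar w_i}\setminus
\bigcup_{j<i}E_{z\bar w_j}\Bigr\}
\]
is infinite. We show that growing sequences have bounded length.

Take one of length $n$, and let $C$ be the set of its entries. The
\emph{pattern} of a pair $(l,z)$ is $\{\bar c\in C^{k-1}\mid l\in E_{z\bar c}\}$.
By the pigeonhole principle, for each $i$ there is an infinite set $P_i$ of pairs
with distinct first entries and a common pattern that contains $\bar w_i$ and no
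$\bar w_j$ with $j<i$. These $n$ patterns are different. Give $(l,z)$ the name
$l$ and the shadow $\bigcup_{\bar c\in C^{k-1}}E_{z\bar c}$. Apply
Lemma~\ref{lem:select}, using each $P_i$ twice. Let $u_i,v_i$ be the names chosen
from $P_i$, and let $X$ be the set of second entries of all chosen pairs. The
$2n$ names are distinct. Put
\[
B(l,\bar w)\ \equiv\ \exists z\in X\ (l\in E_{z\bar w}).
\]
A chosen name lies in no other chosen shadow. Hence for $\bar c\in C^{k-1}$, each
of $B(u_i,\bar c)$ and $B(v_i,\bar c)$ holds exactly when $\bar c$ is in the
$i$th pattern. So the formula
$\forall\bar w\in C^{k-1}\,(B(u,\bar w)\leftrightarrow B(v,\bar w))$ has a link of
size $n$. This bounds $n$.

Now take a growing sequence $\bar w_1,\ldots,\bar w_n$ of greatest length,
possibly empty, and put
\[
E'_z=\bigcup_{j\le n}E_{z\bar w_j},\qquad
E''_{\bar w}=\{\,l\mid\exists z\ \ l\in E_{z\bar w}\setminus E'_z\,\}.
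\]
Each $E'_z$ is finite, and each $E''_{\bar w}$ is finite by maximality. We have
$E_{z\bar w}\subseteq E'_z\cup E''_{\bar w}$, and the induction hypothesis applies
to both families.
\end{proof}

Applying the lemma to $E_z=\{p_1(z),\ldots,p_r(z)\}$ shows that base maps almost
agree.

\begin{cor}\label{cor:agree}
For base maps $p_1,\ldots,p_r$ there is a finite $F\subseteq L$ such that
$p_i(a)=p_j(a)$ whenever both are defined and outside $F$.
\end{cor}

The last lemma of this section says that a value is independent of the values
that are not tied to its address.

\begin{lem}\label{lem:split}
Let $p$ be a base map and $B(y,z_1,\ldots,z_k)$ a formula. There are definable
sets $U_1,\ldots,U_m$, formulas $B_1(\bar z),\ldots,B_m(\bar z)$, a finite set
$F\subseteq L$ and base maps $q_1,\ldots,q_k$ such that
\begin{equation}\label{eq:split}
B(y,\bar z)\ \leftrightarrow\ \bigvee_{i=1}^m\bigl(y\in U_i\wedge B_i(\bar z)\bigr)
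\end{equation}
whenever $p(y)$ is defined and is not in $F\cup\{q_1(z_1),\ldots,q_k(z_k)\}$.
\end{lem}

\begin{proof}
Call a set large if its image under $p$ is infinite. By Lemma~\ref{lem:classes}
we can choose a finite $C$ for which the number of large classes of $\equiv_C$ is
greatest. Let $U_1,\ldots,U_m$ be these classes. For each $i$ and $\bar z$, the
formula $B(y,\bar z)$ divides $U_i$ into two parts, and at least one is large. If
both were large, adding the entries of $\bar z$ to $C$ would increase the number
of large classes. Let $B_i(\bar z)$ say that the part satisfying $B$ is large.
This is definable by Lemma~\ref{lem:finite}.

Let $E_{\bar z}$ be the image under $p$ of the set of $y$ for which
\eqref{eq:split} fails. Such a $y$ lies in a class that is not large, or in the
part of some $U_i$ that is not large. So $E_{\bar z}$ is finite, and
Lemma~\ref{lem:trivial} gives $F$ and the $q_j$.
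\end{proof}

\section{Elimination of the heap}\label{sec:elim}

In this section, we translate $\SL(\cM)$ into counting formulas and prove the
main theorem. Up to Theorem~\ref{thm:elim} we assume that $\cM$ is not linkable.
We first reduce all formulas to flow formulas, which see the heap only through
certain unary predicates. Next we replace these predicates by three kinds of
constraints on the heap. Finally we express the existence of a heap that meets
the constraints.

We allow new constants in formulas, and we write $h$ for the partial function
described by $\hra$. Let $\Alloc(x)$ be $\exists y\,(x\hra y)$. For a formula
$\pi(x,l)$, let $p_\pi$ be the partial function that sends $x$ to $l$ when $l$ is
the only allocated address with $\pi(x,l)$. Composition of partial functions is
written by juxtaposition.

\begin{defi}[Flow formula]
For $m,k\ge1$ and formulas $\zeta(l),\pi_1(x,l),\ldots,\pi_k(x,l)$ with no other
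free variables, put
\begin{align*}
\In_{m,\zeta}(x)&\ \equiv\ \text{``there are at least $m$ addresses $l$ with
$\zeta(l)\wedge l\hra x$''},\\
\Fix_{\pi_1\ldots\pi_k}(x)&\ \equiv\ \text{``$hp_{\pi_k}\cdots hp_{\pi_1}(x)$ is
defined and equals $x$''}.
\end{align*}
\emph{Flow formulas} are built by connectives and quantifiers from atomic
formulas without $\hra$ and from \emph{flow predicates}. The flow predicates are
$\Alloc$, and $\In_{m,\zeta}$ and $\Fix_{\pi_1\ldots\pi_k}$ for flow formulas
$\zeta,\pi_i$ that have already been built.
\end{defi}

The formulas $\zeta$ and $\pi_i$ may contain constants. Every flow predicate is
unary, and it defines a subset of the domain or the range of $h$.

To obtain uniformity in the heap, we work with a first-order theory. Let $H$ say
that $\hra$ is the graph of a partial function whose domain lies in $L$. Let $T$
consist of $H$ and the following axioms. Take a set sentence $B(X_1,\ldots,X_m)$
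that is true in $\cM$ for all finite sets, and any formulas $A_i(x,\bar z)$ of
$\SL(\cM)$. Replace each $X_i(x)$ in $B$ by
\[
A_i(x,\bar z)\wedge\exists y\,(x\hra y\vee y\hra x),
\]
and quantify $\bar z$ universally. Every heap over $\cM$ satisfies $T$, and $T$ is
recursively enumerable relative to the set problem of $\cM$.

Fix a model $(\cN,h)$ of $T$, in which $h$ may be infinite, and name all its
elements by constants. Let $\cN^+$ be the expansion of $\cN$ by these constants
and all flow predicates, without $\hra$. The formulas of $\cN^+$ are the flow
formulas. The next lemma makes Section~\ref{sec:structure} available for them.

\begin{lem}\label{lem:transfer}
$\cN^+$ is not linkable.
\end{lem}

\begin{proof}
A set formula of $\cN^+$ can be written as $\lambda(u,v,\bar X,\bar Y)$, where
$\lambda$ is a set formula of $\cM$, the $\bar X$ stand for flow predicates, and
the $\bar Y$ stand for finite sets, including singletons for the constants. For
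some $n$, the formula $\lambda$ has no link of size $n$ in $\cM$. For each $b$,
the statement ``no sets $\bar Y$ with at most $b$ elements give a link of size
$n$'' is a set sentence in $\bar X$ that is true in $\cM$ for all finite $\bar X$.
By the axioms of $T$ it holds for the flow predicates.
\end{proof}

Let $\Delta$ consist of $H$ and all flow sentences true in $(\cN,h)$. The next
lemma says that they determine everything else.

\begin{lem}\label{lem:qe}
$\Delta$ implies every sentence of $\SL(\cM)$, with the new constants, that is
true in $(\cN,h)$.
\end{lem}

\begin{proof}
All equivalences in this proof are consequences of $\Delta$. Each conclusion of
Section~\ref{sec:structure} for given formulas of $\cN^+$ is a true flow sentence,
so we may use it.

Define \emph{paths} by $t::=x\mid hp_\pi(t)$, where $\pi$ is a flow formula. The
\emph{depth} of a path is its number of steps $hp_\pi$. For a flow formula
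$B(z_1,\ldots,z_n)$, the \emph{basic formula} $B\langle t_1,\ldots,t_n\rangle$
says that all the paths $t_i$ are defined and that their values satisfy $B$. A
\emph{normal formula} is a finite disjunction of basic formulas.

Normal formulas are closed under conjunction. They are also closed under
negation: $B\langle\bar t\rangle$ fails exactly when
$(\neg B)\langle\bar t\rangle$ holds or, for some subpath $hp(t')$, the path $t'$
is defined and its value is outside the domain of $p$. Neither operation increases
the greatest depth of the paths that start from a given variable.

We show that every formula is equivalent to a normal formula with no new free
variables. This proves the lemma, since a normal formula without free variables
is a flow sentence. We may assume that $\hra$ is applied only to variables. The
atom $x\hra y$ is the basic formula $hp(x)=y$, where $p$ is the identity on
allocated addresses. It remains to treat $\exists y\,B\langle\bar t\rangle$. Let
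$d$ be the greatest depth of a path from $y$, and let $p_1,\ldots,p_r$ be the maps
applied directly to $y$. We use lexicographic induction on $(d,r)$.

\emph{Case 1: $r=0$.} The only path from $y$ is $y$ itself, and the quantifier is
absorbed into $B$.

\emph{Case 2: $r\ge2$.} Take $F$ from Corollary~\ref{cor:agree}. If
$B\langle\bar t\rangle$ holds, then all $p_i(y)$ are defined. We split into
finitely many cases, each described by a flow formula in $y$. If no $p_i(y)$ is
in $F$, they are all equal, and we replace each of these first steps by $hp_1$.
If $p_i(y)=c\in F$, then $\Delta$ determines whether each path beginning with
$hp_i(y)$ is defined, and its value. Indeed, for constants $a$ and $b$, the
statements $p_\pi(a)=b$, ``$p_\pi(a)$ is undefined'' and $h(a)=b$ are flow
sentences, the last being $\In_{1,\,l=a}(b)$. So we replace these paths by
constants, or discard the case. In every case $r$ decreases and $d$ does not
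increase.

\emph{Case 3: $r=1$.} Write $p=p_1$, and introduce a variable $w$ for $hp(y)$.
The formula becomes
\[
\exists w\,\bigl(\text{``$\bar z$ is defined''}\wedge
\exists y\,(hp(y)=w\wedge B(y,\bar z))\bigr),
\]
where each $z_j$ is a path from $w$ of depth less than $d$, or a path from a
variable other than $y$ and $w$. Call a normal formula \emph{shallow} if its
paths from $w$ have depth less than $d$. By the induction hypothesis it suffices
to express the formula under $\exists w$ by a shallow formula.

Apply Lemma~\ref{lem:split} to $p$ and $B$. Since $p$ takes only allocated values,
we may restrict $F$ and the values of the $q_j$ to allocated addresses. Call the
constants in $F$ and the expressions $q_j(z_j)$ \emph{exceptions}. For each
exception $e$, the statement ``$e$ is defined and $h(e)=w$'' is shallow:
\begin{itemize}
\item if $e$ is a constant $c$, it is $\In_{1,\,l=c}(w)$;
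\item if $e=q_j(z_j)$ and $z_j$ does not start from $w$, it is the basic formula
$hq_j(z_j)=w$;
\item if $e=q_j(z_j)$ and $z_j$ starts from $w$, it is a predicate $\Fix$ applied
to $w$.
\end{itemize}

A witness $y$ with $p(y)=e$ exists exactly when $h(e)=w$ and
$\exists y\,(p(y)=e\wedge B(y,\bar z))$. The second condition is a flow formula
applied to $\bar z$, so both are shallow.

By \eqref{eq:split}, a witness $y$ for which $p(y)$ is not an exception exists
exactly when, for some $i$, the formula $B_i(\bar z)$ holds and the set
\[
G_i=\{\,l\in p(U_i)\mid h(l)=w\,\}
\]
contains an address that is not an exception. This last condition says that, for
some $n\le|F|+|\bar z|$, exactly $n$ distinct values of exceptions lie in $G_i$
and $|G_i|\ge n+1$. The first part is a Boolean combination of the shallow
statements $e=e'$, $e\in p(U_i)$ and $h(e)=w$. The second part is
$\In_{n+1,\zeta}(w)$, where $\zeta$ defines $p(U_i)$. So this condition is shallow
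too.
\end{proof}

We now return to actual heaps. Call a flow sentence \emph{coherent} if, for some
constants $c_1,\ldots,c_n$, it has a conjunct saying the following: any two maps
$p_\pi$ used in its predicates $\Fix$, at any level of nesting, agree wherever
both are defined and have values outside $\{c_1,\ldots,c_n\}$. A
\emph{certificate} is a formula $\exists\bar c\,C(\bar x,\bar c)$ obtained from a
coherent flow sentence $C$ by turning its new constants into variables and
quantifying some of them.

\begin{lem}\label{lem:cert}
For every formula $A(\bar x)$ of $\SL(\cM)$ there is a finite disjunction of
certificates that is equivalent to $A$ in $T$. It can be computed with an oracle
for the set problem of $\cM$.
\end{lem}

\begin{proof}
Treat $\bar x$ as new constants, and take any model of $T$ and $A$. By
Lemma~\ref{lem:qe} and compactness, some flow sentence $C$ true in this model
implies $A$ under $H$. By Corollary~\ref{cor:agree} we can make $C$ coherent by
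adding a true conjunct, which involves no new predicate $\Fix$. Quantifying the
new constants other than $\bar x$ gives a certificate that is true in the model
and implies $A$ under $H$.

So every model of $T$ and $A$ satisfies such a certificate. By compactness
finitely many of them suffice. To find them, enumerate the consequences of $T$
until an equivalence of the required form appears.
\end{proof}

The next step removes the flow predicates.

\begin{defi}[Wiring formula]
A \emph{wiring formula} has the form
$\exists\bar X\,(B\wedge\Dom(h)=X_0\wedge W)$. Here $B$ is a set formula and $W$
is a conjunction of constraints on the set variables, of three kinds:
\begin{enumerate}
\item[(a)] $X\subseteq\Dom(h)$ and $h$ maps $X$ into $Y$;
\item[(b)] $X\subseteq\Dom(h)$ and $h$ maps $X$ bijectively onto $Y$;
\item[(c)] $(hp)^k$ is defined and is the identity on $X$, where $k\ge1$.
\end{enumerate}
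All constraints (c) use the same partial function $p$ into $X_0$, which is
defined by a set formula.
\end{defi}

\begin{lem}\label{lem:wiring}
From a coherent flow sentence one can compute a wiring formula that is equivalent
to it for all heaps over $\cM$ and all values of the constants.
\end{lem}

\begin{proof}
Introduce a set variable $X_0$ for $\Alloc$, and one for every other flow
predicate that occurs at any level of nesting. The sentence is equivalent to the
existence of finite sets that satisfy a set formula $B$, the equation
$X_0=\Dom(h)$, and equations $X=\In_{m,\zeta}$ and $X=\Fix_{\pi_1\ldots\pi_k}$ in
which $\zeta$ and the $\pi_i$ are now set formulas. Let $F=\{c_1,\ldots,c_n\}$ be
given by coherence. For each $\pi$ in these equations, let $p'_\pi$ be the
restriction of $p_\pi$ to the arguments whose value is outside $F$. The coherence
conjunct in $B$ says that the union $p$ of the $p'_\pi$ is a partial function. We
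express each equation by further sets, set formulas and constraints.

\emph{Preimages.} Let $Z$ be a possibly infinite set defined by a set formula.
We have $P=h^{-1}(Z)$ if and only if there are finite $P',Y,Y'$ such that
$P\cup P'=X_0$, $Y\subseteq Z$, $Y'\cap Z=\emptyset$, and $h$ maps $P$ into $Y$
and $P'$ into $Y'$. Preimages under $p_\pi$ and $p'_\pi$ are defined by set
formulas. By iteration we may use $t^{-1}(Z)$ for any composite $t$ of these maps
and $h$.

\emph{The equation $X=\In_{m,\zeta}$.} It holds if and only if
$\{l\in X_0\mid\zeta(l)\}$ can be partitioned into possibly empty sets
$Z_1,\ldots,Z_m,Z'$ such that, for some $Y_1\supseteq\cdots\supseteq Y_m=X$, the
heap maps each $Z_j$ bijectively onto $Y_j$ and maps $Z'$ into $X$. For the
only-if direction, number the predecessors of each value that satisfy $\zeta$,
and put the $j$th in $Z_j$. In particular we may use the range $R$ of $h$.

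\emph{The equation $X=\Fix_{\pi_1\ldots\pi_k}$.} Let
$t=hp_{\pi_k}\cdots hp_{\pi_1}$ and $t'=hp'_{\pi_k}\cdots hp'_{\pi_1}$. The
equation says that $t$ fixes no element of $R\setminus X$ and every element of
$X$.

The graph of a partial function without fixed points on a finite set is
$3$-colourable. So the first condition holds if and only if $R\setminus X$ is the
union of three sets $V_i$ with $V_i\cap t^{-1}(V_i)=\emptyset$.

If the computation of $t(a)$ passes through the address $c\in F$ at step $i$,
then its result is determined by $i$ and $c$. Hence at most $kn$ fixed points of
$t$ lie outside the domain of $t'$. On that domain, $t$ agrees with $(hp)^k$. So
the second condition holds if and only if $X=X'\cup S_1\cup\cdots\cup S_{kn}$,
where $|S_j|\le1$, $S_j\subseteq t^{-1}(S_j)$, $X'\subseteq (t')^{-1}(M)$, and
$(hp)^k$ is the identity on $X'$.
\end{proof}

The next lemma says that sizes are the only obstacle to building a heap for a
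wiring formula. It is here that we need a single function $p$.

\begin{lem}\label{lem:plan}
From a wiring formula $A$ one can compute a finite disjunction of counting
formulas that is equivalent to $\exists h\,A$.
\end{lem}

\begin{proof}
Fix sets $\bar X$ that satisfy $B$. A \emph{plan} consists of the following data.
The set $X_0$, which must lie in $L$, is partitioned into nonempty \emph{pieces}.
Each piece $P$ has a nonempty finite \emph{target} $Q_P$. Some pieces are declared
\emph{exact}, and these satisfy $|P|=|Q_P|$. Some exact pieces are grouped into
disjoint \emph{rings} $(P_0,\ldots,P_{j-1})$, in which $p$ maps $Q_{P_i}$
bijectively onto $P_{i+1 \bmod j}$.

A plan is \emph{adequate} if it meets the following condition for each constraint
of the corresponding kind:
\begin{enumerate}
\item[(a)] $X$ is a union of pieces whose targets lie in $Y$;
\item[(b)] $X$ is a union of exact pieces whose targets partition $Y$;
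\item[(c)] $X$ is covered by the targets of pieces in rings whose lengths divide
$k$.
\end{enumerate}
We claim that some heap with domain $X_0$ satisfies the constraints if and only if
there is an adequate plan, and that the number of pieces can be bounded in terms
of $A$.

\emph{If-direction.} Map each piece into its target, bijectively if it is exact.
In a ring, choose the bijections on $P_0,\ldots,P_{j-2}$ freely. Then $(ph)^{j-1}$
is a bijection from $P_0$ to $P_{j-1}$, and we define $h$ on $P_{j-1}$ so that $ph$
inverts it. Now $(ph)^j$ is the identity on each piece of the ring, so $(hp)^j$ is
the identity on each of their targets. Adequacy gives all the constraints.

\emph{Only-if-direction.} Let $h$ satisfy the constraints, and let $K$ bound the
exponents in (c). The colour of an address records which sets of $\bar X$ contain
it. Choose a starting point on each cycle of $ph$ of length at most $K$, and group
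these cycles by their sequences of colours. Each group gives a ring, whose $i$th
piece consists of the $i$th addresses of its cycles. Divide the rest of $X_0$ into
pieces by colour. Put $Q_P=h(P)$, and declare $P$ exact if $h$ is injective on it.

This is a plan, because $ph$ maps each piece of a ring bijectively onto the next.
Conditions (a) and (b) hold since every piece has one colour. For (c), let
$(hp)^k(a)=a$. Then $p(a)$ lies on a cycle of $ph$ whose length divides $k$, and
$a=h((ph)^{k-1}(p(a)))$ is the content of an address on that cycle. So the plan
is adequate. Its number of pieces is bounded in terms of $K$ and the number of set
variables. This proves the claim.

There are finitely many ways to choose the number of pieces, the exact pieces and
the rings. For each choice, the definition of an adequate plan consists of a set
formula and the equations $|P|=|Q_P|$ for pairwise disjoint sets $P$ of addresses.
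Together with $B$ this gives a counting formula.
\end{proof}

Combining the three translations eliminates the heap.

\begin{thm}[Heap elimination]\label{thm:elim}
Let $\cM$ be a memory model that is not linkable. For every formula $A$ of
$\SL(\cM)$, the property $\exists h\,A$ is equivalent to a finite disjunction of
counting formulas. The disjunction can be computed from $A$ with an oracle for
the set problem of $\cM$.
\end{thm}

\begin{proof}
Every heap satisfies $T$. By Lemma~\ref{lem:cert} it therefore suffices to treat
$\exists\bar c\,\exists h\,C$ for a coherent flow sentence $C$. Apply
Lemmas~\ref{lem:wiring} and \ref{lem:plan} to $\exists h\,C$. In each resulting
counting formula, move $\exists\bar c$ into the set formula.
\end{proof}

We now have the main theorem.

\begin{thm}[Dichotomy]\label{thm:main}
Let $\cM$ be a memory model. If $\cM$ is linkable, then validity in $\SL(\cM)$ is
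$\Pi^0_1$-hard. Otherwise it is Turing equivalent to the counting problem of
$\cM$. In particular, validity is decidable if and only if $\cM$ is not linkable
and its counting problem is decidable.
\end{thm}

\begin{proof}
The first statement is in Theorem~\ref{thm:represent}. The second follows from
Proposition~\ref{prop:count} and Theorem~\ref{thm:elim}, since the set problem is
part of the counting problem.
\end{proof}

\section{Two classes of memory models}\label{sec:classes}

In this section, we apply the dichotomy to two classes in which the criterion
becomes simpler.

Call a structure in a finite relational signature \emph{unary} if its universe
has a finite partition such that every basic relation is a Boolean combination of
equalities and of memberships in the parts. The next theorem treats addresses and
data that are unrelated. A cell holds either an address or a datum.

\begin{thm}\label{thm:sorts}
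Let $\cM$ be the disjoint union of an infinite structure $\cA$ in a finite
relational signature and a possibly empty relational structure $\cD$, and let $L$
be the universe of $\cA$. Then validity in $\SL(\cM)$ is decidable if and only if
$\cA$ is unary and the set problem of $\cD$ is decidable. If $\cA$ is not unary,
then validity is $\Pi^0_1$-hard.
\end{thm}

\begin{proof}
\emph{Only-if-direction and hardness.} Suppose that $\cM$ is not linkable. Then
$\cA$, with every element an address, is not linkable either. We show by induction
on the number of variables that every formula $B(y,\bar z)$ of $\cA$ is equivalent
to a Boolean combination of equalities and formulas in one variable, with
parameters. Apply Lemma~\ref{lem:split} with the identity as $p$. By
Corollary~\ref{cor:agree}, applied to $q_j$ and the identity, we can enlarge $F$
so that each defined $q_j(z)$ is in $F\cup\{z\}$. If $y$ is not in $F$ and is not
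one of the $z_j$, we use \eqref{eq:split}. Otherwise we substitute a constant or
$z_j$ for $y$. In each case the induction hypothesis applies. So $\cA$ is unary.
The set problem of $\cD$ reduces to that of $\cM$ by relativization. Both claims
now follow from Theorem~\ref{thm:main}.

\emph{If-direction.} We may replace the relations of $\cA$ by the parts
$U_1,\ldots,U_r$ of its partition. Then $\cM$ is not linkable by
Lemma~\ref{lem:local}, and it remains to decide a closed counting formula. By the
Feferman--Vaught theorem we may assume that its set formula is
$B_{\cA}\wedge B_{\cD}$, with one conjunct about each structure. Let $S$ be the
set of vectors $\bar n\in\bN^m$ for which some finite subsets of $L$ satisfy
$B_{\cA}$, the disjointness condition, and the equations $|X_i|=|Y_i|+n_i$. Thus
$n_i$ stands for the number of data in the $i$th set of values.

Consider the Venn regions of these sets and the $U_j$. The truth of $B_{\cA}$
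depends only on their sizes up to a computable threshold $t$, and we take $t$
greater than the size of every finite $U_j$. Membership in $S$ is therefore
decidable by linear arithmetic. Let $b$ be $t$ times the number of regions. We
claim that if $\bar n\in S$ and $n_i>b$, then $n_i$ can be increased or decreased
by one within $S$.

For each $j$ choose a bijection from $X_j$ onto $Y_j$ together with $n_j$ new
tokens. The union $f$ of these bijections is a function, since the $X_j$ are
disjoint. For a token $\tau$, let $G_\tau$ be the set of addresses that reach
$\tau$ by iterating $f$. These sets are disjoint. Reserve $t$ elements of each
region, or the whole region if it is smaller. For one of the $n_i$ tokens,
$G_\tau$ has no reserved element, and so it meets only infinite parts $U_j$. We can
delete $\tau$ and remove $G_\tau$ from all the finite sets, or add a fresh copy of
both. This preserves the bijections and the sizes of the regions up to $t$, which
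proves the claim.

Hence membership in $S$ depends only on the numbers $\min(n_i,b+1)$. So the
condition on the sizes of the sets of data is a computable first-order condition,
and the counting formula reduces to the set problem of $\cD$.
\end{proof}

Taking $\cD$ empty answers the question about other arithmetic theories in the
setting of \cite{IT26}, for every finite signature.

\begin{cor}\label{cor:onesort}
Suppose that every value of $\cM$ is an address and that the signature is finite.
Then validity in $\SL(\cM)$ is decidable if $\cM$ is unary, and $\Pi^0_1$-hard
otherwise.
\end{cor}

Call a memory model in a finite signature \emph{tree-definable} if its values are
nodes of the infinite binary tree, and its universe and relations are definable
there in weak monadic second-order logic. We use the following consequence of the
translation of this logic into tree automata and of Parikh's theorem; see
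\cite{KR03}. Given a formula with free variables for finite sets, and linear
equations between their sizes, it is decidable whether they have a common
solution. So tree-definable models have decidable counting problems, and
Theorem~\ref{thm:main} gives the next result.

\begin{thm}\label{thm:tree}
For a tree-definable memory model $\cM$, validity in $\SL(\cM)$ is decidable if
$\cM$ is not linkable, and $\Pi^0_1$-complete otherwise.
\end{thm}

\begin{exa}
Let the values be the natural numbers and the pointers $(b,i)$, with a block
$b\in\bN$ and an offset $i\in\bN$. Allow $0$, successor and order on numbers, and
successor and order on the pointers within each block. Let the addresses be the
pointers $(b,0)$. This model is tree-definable, with the number $n$ at the node
$0^n$ and the pointer $(b,i)$ at $1^{b+1}0^i$. By Lemma~\ref{lem:local} it is not
linkable, so validity is decidable. The model becomes linkable if the pointers
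$(b,1)$ are also addresses, or if offsets in different blocks can be tested for
equality.
\end{exa}

\section{Sets of addresses for $\SLN$}\label{sec:sln}

In this section, we keep the values and operations of $\SLN$ and vary only the
addresses. For an infinite set $L\subseteq\bN$, let $\cS_L=(\bN,0,s,L)$. The logic
$\SL(\cS_L)$ is $\SLN$ with a predicate for addresses, and $L=\bN$ gives the
interpretation of \cite{IT26}. The \emph{gaps} of $L$ are the differences between
its consecutive elements.

\begin{prop}\label{prop:gaps}
$\cS_L$ is linkable if and only if the gaps of $L$ do not tend to infinity.
\end{prop}

\begin{proof}
If a gap $d$ occurs infinitely often, then $v=s^d(u)$ has links of every size.
Otherwise Lemma~\ref{lem:local} applies.
\end{proof}

When $L$ is the set of squares, $\cS_L$ is not linkable, and its monadic theory is
decidable \cite{ER66}. The next proposition therefore shows that the set problem
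cannot replace the counting problem in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:squares}
For $L=\{n^2\mid n\in\bN\}$, validity in $\SL(\cS_L)$ is undecidable.
\end{prop}

\begin{proof}
We represent numbers by sizes of finite sets. We have $|Y|=|Y'|$ if and only if
there are a finite set $I$ and disjoint sets $X,X'\subseteq L$ such that $X$
consists of the first elements of the maximal intervals of $I$, $X'$ consists of
their last elements, $|X|=|Y|$ and $|X'|=|Y'|$. The sets $X$ and $X'$ can be taken
beyond any given bound. So a counting formula can impose any number of equations
between sizes of arbitrary finite sets.

Addition is expressed by disjoint union. A set formula can say that $Y=[0,a)$ for
some $a\in L$, and then $|Y|=|Y\cap L|^2$. Multiplication is obtained from addition
and squaring. Hence solvability of Diophantine equations, which is undecidable
\cite{Mat93}, reduces to the counting problem. Apply Proposition~\ref{prop:count}.
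\end{proof}

Finally we show that $0$ and $s$ need not cause undecidability, even with
infinitely many addresses. The set is built by finite extensions; see \cite{BC09}
for a related use of locality to build decidable expansions.

\begin{thm}\label{thm:sparse}
There is an infinite computable set $L\subseteq\bN$ such that validity in
$\SL(\cS_L)$ is decidable.
\end{thm}

\begin{proof}
Identify $L$ with its characteristic word. Let $W_g$ be the set of words $0^n1$
with $n\ge g$. We first make an observation about a set sentence of quantifier rank
$q$. Let $g>2\cdot3^q$, let $w$ be a finite word, and interpret the set variables
by sets of positions of $w$. Then the truth of the sentence in $\cS_L$ is the same
for all $L\in wW_g^\omega$. Indeed, the neighbourhoods of radius $3^q$ that meet
$w$ are the same for all such $L$. Every other neighbourhood contains at most one
address, and each possible type of such a neighbourhood occurs infinitely often. So
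Hanf's theorem applies.

Enumerate the closed counting formulas as $C_0,C_1,\ldots$, and compute numbers
$g_0<g_1<\cdots$ such that $g_e$ is large enough for the set formula of $C_e$. Let
$w_0=1$. Given $w_e$, ask the following question.
\begin{quote}
Is there $u\in W_{g_e}^+$ such that $C_e$ holds for the set of addresses
$w_eu(0^{g_e}1)^\omega$, with all witnessing sets inside the positions of $w_eu$?
\end{quote}
The word $w_eu$ is coded by a finite set, and the periodic tail is definable from
its last element in weak monadic logic. So the question is decidable by the result
quoted before Theorem~\ref{thm:tree}. If the answer is yes, find such a $u$ and put
$w_{e+1}=w_eu$. Otherwise put $w_{e+1}=w_e0^{g_e}1$.

Let $L$ be the limit of the words $w_e$. It is infinite and computable, and
$L\in w_eW_{g_e}^\omega$ for every $e$. In particular its gaps tend to infinity. If
the answer at stage $e$ is yes, then $C_e$ holds in $\cS_L$ by the observation.
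Conversely, if $C_e$ holds in $\cS_L$, its witnesses lie inside some prefix $w_eu$
of $L$ with $u\in W_{g_e}^+$, and by the observation the answer is yes. So the
counting problem of $\cS_L$ is decidable. Proposition~\ref{prop:gaps} and
Theorem~\ref{thm:main} complete the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved a dichotomy for first-order logic with the points-to predicate over
any structure of values with an infinite set of addresses. If addresses can be
linked, heaps represent all finite relations and all $\Pi^0_1$ sentences of
arithmetic. If they cannot, the existence of a heap amounts to a statement about
finite sets and their sizes.

For finite signatures in which every value is an address, no arithmetic beyond
unary predicates is decidable in this logic. When the addresses form a smaller set,
decidability is compatible with ordered data, with pointer offsets, and with
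unrestricted use of the successor function, in the models described above.

Several questions remain. One is to find the corresponding classification with
separating conjunction, which quantifies over sets of cells and is not covered by
our elimination of quantifiers. Another is whether $\SLN$ is decidable for a
familiar sparse set of addresses, such as the powers of two or the factorials. By
Theorem~\ref{thm:main} this is now a question about finite sets of numbers. A third
is the complexity of heap elimination, for which our use of compactness gives no
bound.

\end{document}
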